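# KERNEL COMPRESSIVE SENSING BELOW THE SPARSITY LEVEL: OPTIMAL RECOVERY FROM $d^{1/j}$ MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signal is nonlinearly $d$-sparse if its image in the feature space of a kernel lies within a small distance $\varepsilon$ of a known $d$-dimensional subspace. Qi and Hughes bounded the recovery error by $O(\varepsilon)$, assuming more than $d$ measurements that are Gaussian in feature space. We determine the optimal error for ordinary Gaussian measurements of the signal itself, including when there are far fewer than $d$ of them. For the polynomial kernel of degree $p$ and every $j\le p$, a single semidefinite program attains error $O(\varepsilon^{1/j})$ from $O(d^{1/j})$ measurements. This holds for every subspace, with constants that depend only on the kernel. A matching lower bound holds for all linear measurement schemes, even adaptive ones. We also locate the threshold for each exponent $1/j$ to within one measurement.

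*Index Terms*—Compressive sensing, Kernel methods, Semidefinite programming, Random matrices.

## 1. INTRODUCTION

Kernel methods describe a curved family of signals by a flat object in a larger space. If $\Phi$ is the feature map of a kernel, kernel PCA supplies a subspace $V$ of some dimension $d$ such that $\varepsilon=\operatorname{dist}(\Phi(y),V)$ is small for the signals $y\in\mathbb R^N$ of interest.

Qi and Hughes [1] used this model for compressive sensing, estimating the $d$ coordinates of $\Phi(y)$ in $V$ by least squares. For $n>d$ measurements, their theorem gives a squared feature-space error of roughly $(1+(1-\sqrt{d/n})^{-2})\varepsilon^2$. It assumes measurement vectors that are Gaussian in feature space, and they leave open the analysis of the measurements $\langle e_i,y\rangle$ that are actually taken.

The least squares step is now well understood. Its expected squared error in the Gaussian model is exactly $(1+d/(n-d-1))\varepsilon^2$ for $n>d+1$. This formula is due to Bartan and Pilanci; see Epperly and Webber [2], who also identify the optimal sketch. Beretta and Musco [3] prove subspace embedding bounds, nearly linear in $d$, for tensor product measurement vectors. These results all need $n\ge d$, because they treat $\Phi(y)$ as an arbitrary vector near $V$.

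For exact models, fewer measurements are known to identify the signal. A generic point of an $r$-dimensional variety is determined by $r+1$ generic measurements [4], and the degree-$p$ lift of such a variety spans at least $\binom{r+p}{p}$ dimensions. Closest to our setting, Ongie et al. [5] find the scaling $d^{1/p}$ in matrix completion, and prove identifiability for generic unions of subspaces. Stability and embedding results are available for manifolds [6] and varieties [7], in terms of the geometry of the model set. They do not give a bound in terms of $d$ and $\varepsilon$. Indeed, the set $\{z:\Phi(z)\in V\}$ can be empty even when $\varepsilon$ is arbitrarily small.

We show that for the polynomial kernel of degree $p$, with $N\ge 2n$ and $1\le j\le p$, the best possible worst-case error has order

$$\varepsilon^{1/j}\qquad\text{whenever}\qquad (2n+1)^{j-1}\le d\le c\,n^{j}. \tag{1}$$

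The case $j=1$ gives the $O(\varepsilon)$ guarantee of [1] for the actual measurements, and for the signal as well as its feature vector. The cases $j\ge2$ give stable recovery in a range where the least squares system is underdetermined.

Section 2 defines the estimator. Section 3 gives the examples behind the lower bound, and Section 4 states and proves the error bound.

## 2. SIGNAL RECOVERY FROM CS MEASUREMENTS USING A WEIGHTED RESIDUAL

Fix the kernel $(\langle x,x'\rangle+c_0)^p$ with $c_0>0$. Its feature map is

$$\Phi(x)=\big(\sqrt{a_i}\,x^{\otimes i}\big)_{i=0}^p\in\mathcal F=\bigoplus_{i=0}^p\operatorname{Sym}^i(\mathbb R^N),\qquad a_i=\binom pi c_0^{\,p-i}.$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ for the operator norm, and $[p]=\{1,\dots,p\}$. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $p$ and $c_0$ and may change from line to line.

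Let $V\subset\mathcal F$ be a known subspace of dimension at most $d$, where $d\ge1$. Let $P$ be the orthogonal projection onto $V$, and let $P^\perp=I-P$. The unknown signal satisfies $\|y\|\le1$, and its residual is

$$\varepsilon=\|P^\perp\Phi(y)\|.$$

This is the quantity $\|\gamma\|$ of [1]. We observe $Ey$, where $E$ is an $n\times N$ matrix with i.i.d. standard Gaussian entries and rows $e_1,\dots,e_n$. Thus we know the affine space $\mathcal Z=\{z:Ez=Ey\}$.

We look for a point of $\mathcal Z$ with a small residual. The residual of $y$ is independent of $E$, whereas that of a competing point may be strongly aligned with the rows of $E$. We therefore use a norm that penalizes such alignment.

Put $m=2\lfloor n/(2p)\rfloor$. Let $A_1,\dots,A_p$ be disjoint blocks of $m$ rows of $E$, each divided by $\sqrt m$, and let $B_k=\begin{bmatrix}I\\A_k\end{bmatrix}$. If $m=0$, let $B_k=I$. For $F=(F_i)\in\mathcal F$, define

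$$\|F\|_A^2=\sum_{J\subseteq[p]}\Big\|\Big(\bigotimes_{k\in J}B_k\Big)F_{|J|}\Big\|^2,\qquad \psi(z)=\|P^\perp\Phi(z)\|_A^2 .$$

Then $\|F\|_A\ge\|F\|$, and $\psi$ is a known polynomial of degree at most $2p$.

### 2.1. Avoiding Nonconvex Optimization

We minimize $\psi$ through a moment relaxation in the sense of Lasserre [8]. The variable is a linear functional $L$ on the polynomials of degree at most $2p$ on $\mathcal Z$:

$$\begin{aligned}\text{minimize }\ &L(\psi)\\ \text{subject to }\ &L(1)=1,\qquad L(f^2)\ge0\ \ (\deg f\le p),\qquad L(\|z\|^{2i})\le1\ \ (1\le i\le p).\end{aligned}\tag{2}$$

This is a semidefinite program whose matrix has at most $\binom{N+p}{p}$ rows. Evaluation at $y$ is feasible. The constraints bound $L$ on squares of monomials, and hence on all monomials by Cauchy–Schwarz, so a minimizer exists. Our estimate is

$$\hat y=(L(z_1),\dots,L(z_N))$$

for any minimizer $L$. It satisfies $\|\hat y\|^2\le L(\|z\|^2)\le1$. The estimator does not use $\varepsilon$ or $j$, and it needs no separate preimage step.

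## 3. EXAMPLES THAT LIMIT EVERY METHOD

A subspace can contain all Taylor terms of $\Phi$ of degree less than $j$ along many directions. A ball of radius about $\varepsilon^{1/j}$ then fits the model.

**Proposition 1.** *Let $1\le j\le p+1$ and $n<\nu\le N$, and suppose $\binom{\nu+j-1}{j-1}\le d$. There is a subspace $V$ of dimension at most $d$ with the following property. For every method using $n$ linear measurements of the signal, possibly randomized and adaptive, and every $t\in(0,1]$, some signal with $\|y\|=t$ and $\varepsilon\le(1+c_0)^{p/2}t^j$ satisfies*

$$\Pr\Big(\|\hat y-y\|\ge\tfrac t2\sqrt{1-n/\nu}\Big)\ge\tfrac3{32}.$$

*If $j=p+1$, this signal has $\varepsilon=0$.*

*Proof.* Take a $\nu$-dimensional subspace $U\subset\mathbb R^N$ and let $V=\bigoplus_{i<j}\operatorname{Sym}^i(U)$, which has dimension $\binom{\nu+j-1}{j-1}$. Draw $y$ uniformly from the sphere of radius $t$ in $U$. Then $\varepsilon^2=\sum_{i=j}^pa_it^{2i}$, which gives the claims about $\varepsilon$.

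Fix the method's randomness. We may assume that its measurement vectors are orthonormal and lie in $U$, since replacing a redundant measurement by a new one only adds information. Given the answers, the unmeasured component $y^\perp$ is uniform on a sphere in a known subspace of dimension $\nu-n$. Its two signs are equally likely, so the error is at least $\|y^\perp\|$ with conditional probability at least $1/2$.

By rotation invariance, $X=\|y^\perp\|^2/t^2$ is distributed as the squared norm of $\nu-n$ coordinates of a uniform unit vector. Thus $\mathbb EX=1-n/\nu$ and $\mathbb EX^2\le3(\mathbb EX)^2$. The Paley–Zygmund inequality gives $\Pr(X\ge\mathbb EX/4)\ge3/16$. Averaging yields a fixed $y$ with the stated property. $\square$

Taking $\nu=2n$ and using $\binom{2n+j-1}{j-1}\le(2n+1)^{j-1}$ proves the lower bound in (1), over the signals with residual at most a given $\varepsilon\le1$.

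Now take $\nu=n+1$, replace $j$ by $j+1$, and let $t\to0$. If $n<N$ and $\binom{n+1+j}{j}\le d$, no method has a guarantee $K\varepsilon^{1/j}$ with failure probability below $3/32$, for any finite $K$. Section 4 gives such a guarantee as soon as $\binom{n+j}{j}>d$. For example, with $p=3$, $d=1000$ and $N>1000$:

| Error guarantee | Attained with | Impossible with |
|---|---|---|
| $K\varepsilon$ | $n=1000$ | $n=998$ |
| $K\varepsilon^{1/2}$ | $n=44$ | $n=42$ |
| $K\varepsilon^{1/3}$ | $n=17$ | $n=15$ |

## 4. ERROR ANALYSIS OF THE ESTIMATOR

**Theorem.** *Fix a subspace $V$ of dimension at most $d$, a signal with $\|y\|\le1$, and an integer $1\le j\le p$. Let $\hat y$ be obtained from (2).*

*(a) If $n\ge Cd^{1/j}$, then*

$$\|\hat y-y\|+\|\Phi(\hat y)-\Phi(y)\|\le C\varepsilon^{1/j}\tag{3}$$

*with probability at least $1-Ce^{-cn/\kappa}$, where $\kappa=1+d\,(\log n/n)^j$.*

*(b) If only $\binom{n+j}{j}>d$, then for every $\delta>0$, (3) holds with probability at least $1-\delta$, with a constant that also depends on $N,n,\delta$ but not on $V$ or $y$. In particular, if $\varepsilon=0$ then $\hat y=y$ almost surely.*

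The failure probability in (a) is at most $C\exp(-cn/\log^jn)$, and it is at most $Ce^{-cn}$ once $n/\log n\ge d^{1/j}$.

The proof uses only the positivity of $a_0,\dots,a_p$. It therefore also covers the Gaussian kernel, for any chosen $p$. Divide its feature map by the factor $e^{-\|x\|^2/2\sigma^2}$, and project the result and $V$ onto degrees at most $p$. This increases the residual by at most a factor $e^{1/2\sigma^2}$.

### 4.1. Proof of the Theorem

For $J\subseteq[j]$, let $A_J$ act on $(\mathbb R^N)^{\otimes j}$ by $A_k$ in each mode $k\in J$ and by the identity in the other modes. Define

$$\mathcal OT=(A_JT)_{\emptyset\ne J\subseteq[j]},\qquad \|T\|_\vee=\sup_{\|w_1\|=\dots=\|w_j\|=1}\langle T,w_1\otimes\dots\otimes w_j\rangle .$$

Note that $\|T\|^2+\|\mathcal OT\|^2=\|(B_1\otimes\dots\otimes B_j)T\|^2$.

Our main technical result is the following. It is proved in Sections 4.2–4.4.

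**Proposition 2.** *Let $W\subset(\mathbb R^N)^{\otimes j}$ be a subspace of dimension at most $d$, let $m\ge Cd^{1/j}$ be even, and put $\kappa_m=1+d(\log m/m)^j$. With probability at least $1-e^{-cm/\kappa_m}$,*

$$\|T\|_\vee\le C\|\mathcal OT\|\quad\text{and}\quad\|T\|\le C\sqrt{\kappa_m}\,\|\mathcal OT\|\qquad\text{for all }T\in W.\tag{4}$$

It is a quantitative counterpart of the next lemma, which is a dual form of the Eakin–Sathaye theorem [9] (see also [10]). We include the short induction for completeness. Write $T[e]$ for the contraction of a symmetric tensor with a vector $e$ in one mode.

**Lemma 1.** *Let $W\subset\operatorname{Sym}^j(\mathbb R^N)$ be a subspace with $\dim W<\binom{n+j}{j}$. Almost surely, no nonzero $T\in W$ has $T[e_i]=0$ for all $i\le n$.*

*Proof.* We induct on $n+j$. If $n=0$ or $j=0$, then $W=0$. Otherwise let $r$ be the maximum over $e$ of the rank of $T\mapsto T[e]$ on $W$. It is attained at $e_n$ almost surely.

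If $\dim W-r<\binom{n-1+j}{j}$, condition on $e_n$ and apply the induction hypothesis to the kernel of this map and $e_1,\dots,e_{n-1}$.

Otherwise Pascal's identity gives $r<\binom{n+j-1}{j-1}$. Apply the induction hypothesis to $W[u]$ for each coordinate vector $u$. Contractions commute, so if all $T[e_i]$ vanish, then $T[u]=0$ for every $u$. Hence $T=0$. $\square$

*Proof of the Theorem.* Define a linear map $\Gamma:\mathcal F\to\operatorname{Sym}^j(\mathbb R^N)$ by

$$\Gamma F=\sum_{J\subseteq[j]}a_{|J|}^{-1/2}\,F_{|J|}\otimes_J(-y)^{\otimes(j-|J|)},$$

where $\otimes_J$ places $F_{|J|}$ in the modes belonging to $J$. Then $\|\Gamma\|_{op}\le C$ and

$$\Gamma\Phi(z)=(z-y)^{\otimes j}.$$

The subspace $W=\Gamma V$ has dimension at most $d$ and does not depend on $E$. Let $\mathcal F_0=\operatorname{span}\Phi(\mathcal Z)$. For $F\in\mathcal F_0$, we have $(\Gamma F)[e_i]=0$ for all $i$, and hence $\mathcal O\Gamma F=0$.

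Suppose that, for some number $K$,

$$\|\Gamma F\|_\vee\le K\|P^\perp F\|_A\qquad\text{for all }F\in\mathcal F_0.\tag{5}$$

For a unit vector $w$, the quadratic form $K^2\|P^\perp F\|_A^2-\langle w^{\otimes j},\Gamma F\rangle^2$ is then nonnegative on $\mathcal F_0$. It is therefore a sum of squares of linear forms there. Substituting $F=\Phi(z)$ and applying a minimizer $L$ of (2) gives

$$L\big(\langle w,z-y\rangle^{2j}\big)\le K^2L(\psi)\le K^2\psi(y).$$

Put $s=\langle w,\hat y-y\rangle$. The univariate polynomial $t^{2j}-s^{2j}-2js^{2j-1}(t-s)$ is nonnegative, so it is a sum of squares. Substituting $t=\langle w,z-y\rangle$ and applying $L$ shows that $s^{2j}\le L(\langle w,z-y\rangle^{2j})$. Since $w$ is arbitrary,

$$\|\hat y-y\|^{2j}\le K^2\psi(y).\tag{6}$$

The map $\Phi$ is $C$-Lipschitz on the unit ball, so it remains to bound $K$ and $\psi(y)$. For $F\in\mathcal F_0$, write $\Gamma F=T+R$, where $T=\Gamma PF\in W$ and $R=\Gamma P^\perp F$.

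*(a)* For any fixed matrix $S$, Gaussian concentration gives $\|A_kS\|\le2\|S\|$ with probability at least $1-e^{-m/2}$. We apply this one mode at a time, using independence of the blocks. With probability at least $1-Ce^{-m/2}$, we obtain $\psi(y)\le C\varepsilon^2$ and $\|A_ky\|\le2$ for all $k$. On this event, the definition of $\Gamma$ gives

$$\|(B_1\otimes\dots\otimes B_j)R\|\le C\|P^\perp F\|_A.$$

Since $\mathcal OT=-\mathcal OR$, on the event of Proposition 2 we have

$$\|\Gamma F\|_\vee\le C\|\mathcal OR\|+\|R\|\le C\|P^\perp F\|_A .$$

Thus $K\le C$. Finally, $m\ge cn$ and $\kappa_m\le C\kappa$, which gives the stated probability.

*(b)* If $W=0$, then (5) holds with $K=C$. Otherwise let $\sigma(W,E)$ be the minimum of $(\sum_i\|S[e_i]\|^2)^{1/2}$ over unit tensors $S\in W$. Since $T[e_i]=-R[e_i]$, (5) holds with

$$K=C\big(1+\|E\|_{op}/\sigma(W,E)\big).$$

The function $\sigma$ is continuous, and it is almost surely positive for each $W$ by Lemma 1. If $W_l\to W$ in a Grassmannian and $\eta_l\to0$, dominated convergence therefore gives $\Pr(\sigma(W_l,E)\le\eta_l)\to0$. By compactness of the finitely many relevant Grassmannians,

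$$\sup_W\Pr(\sigma(W,E)\le\eta)\to0\qquad\text{as }\eta\to0.$$

Also $\mathbb E\psi(y)\le C\varepsilon^2$ and $\mathbb E\|E\|_{op}^2\le nN$. Markov's inequality and (6) complete the proof. $\square$

### 4.2. Measurements in One Mode

From now on, $m$ exceeds a sufficiently large constant. We use three published results.

**Matrix Bernstein** [11, Theorem 7.7.1]. Let $X_i$ be independent, centered, symmetric random matrices with $\lambda_{\max}(X_i)\le\mu$ and $\sum_i\mathbb EX_i^2\preceq\Sigma$. Put $v=\|\Sigma\|_{op}$. For $t\ge\sqrt v+\mu/3$,

$$\Pr\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}\Sigma}{v}\exp\Big(-\frac{t^2/2}{v+\mu t/3}\Big).$$

**Gordon's theorem** [12]. Let $A$ be $m\times N$ with i.i.d. $\mathcal N(0,1/m)$ entries. For a compact set $\mathcal S$, write $w(\mathcal S)=\mathbb E\sup_{u\in\mathcal S}\langle g,u\rangle$, where $g$ is standard Gaussian. If $\mathcal S$ lies in the unit sphere, then with probability at least $1-e^{-t^2/2}$,

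$$\sqrt m\,\min_{u\in\mathcal S}\|Au\|\ge\sqrt{m-1}-w(\mathcal S)-t.$$

If instead $\mathcal S$ is star-shaped about $0$, apply this to its points of norm $8w(\mathcal S)/\sqrt m$, rescaled, with $t=\sqrt m/4$. With probability at least $1-e^{-m/32}$, we get

$$\|u\|\le2\|Au\|+8w(\mathcal S)/\sqrt m\qquad\text{for all }u\in\mathcal S.\tag{7}$$

**Gaussian isoperimetry** [13]. For a vector of i.i.d. $\mathcal N(0,1/m)$ entries, the $\eta$-neighborhood of a closed set of probability at least $1/2$ has probability at least $1-e^{-m\eta^2/2}$.

The next lemma refines the integration-by-parts proof of the matrix Khintchine inequality [14] by keeping the row and column variances separate. Related moment estimates appear in [15].

**Lemma 2.** *Let $X$ be a centered Gaussian matrix with $\mathbb EX^TX\preceq\lambda I$ and $\mathbb EXX^T\preceq\mu I$, where $\omega=\log(\lambda/\mu)>0$. For every integer $q\ge1$,*

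$$\mathbb E\operatorname{tr}(X^TX)^q\le\big(\lambda(1+2q/\omega)\big)^{q-1}\,\mathbb E\|X\|^2.$$

*Proof.* Pad $X$ with zeros to make it square, and write $X=\sum_ag_aH_a$ with independent standard Gaussians $g_a$. Take a singular value decomposition $X=\sum_is_iu_iv_i^T$. Put $h_{a,ik}=u_i^TH_av_k$ and $b_{ik}=\sum_ah_{a,ik}^2$. Then $\sum_ib_{ik}\le\lambda$ and $\sum_kb_{ik}\le\mu$.

For $q\ge2$, integration by parts in $\sum_a\mathbb E\,g_a\operatorname{tr}[H_a^TX(X^TX)^{q-1}]$ gives

$$\mathbb E\operatorname{tr}(X^TX)^q=\mathbb E\sum_{l=0}^{q-1}\sum_{i,k}b_{ik}\,s_i^{2l}s_k^{2q-2-2l}+\mathbb E\sum_{l=1}^{q-1}\sum_{i,k,a}h_{a,ik}h_{a,ki}\,s_i^{2l-1}s_k^{2q-1-2l}.$$

Let $S=\sum_is_i^{2q-2}$. By Hölder's inequality, the $l$th term of the first sum is at most $\lambda e^{-\omega l/(q-1)}S$. These terms total at most $\lambda(1+q/\omega)S$.

In the second sum, $|\sum_ah_{a,ik}h_{a,ki}|\le\sqrt{b_{ik}b_{ki}}$. The symmetric array on the right has row sums at most $\sqrt{\lambda\mu}$. By Hölder's inequality again, each of the $q-1$ terms is at most $\sqrt{\lambda\mu}\,S=\lambda e^{-\omega/2}S\le\lambda S/\omega$.

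Hence $\mathbb E\operatorname{tr}(X^TX)^q\le\lambda(1+2q/\omega)\,\mathbb E\operatorname{tr}(X^TX)^{q-1}$, and we iterate. $\square$

For a finite family $(T_s)$ of matrices or tensors, write $T(x)=\sum_sx_sT_s$.

**Lemma 3.** *Let $T_s$ be matrices with $N$ rows such that $\sum_sT_s^TT_s\preceq\lambda I$ and $\sum_s\|T_s\|^2\le\lambda m^p$. Let $A$ be as in Gordon's theorem. With probability at least $1-C/m$, for all $x$,*

$$\|T(x)\|\le C\|AT(x)\|+C\sqrt{\lambda\log m/m}\,\|x\|,\tag{8}$$

$$\|T(x)\|_{op}\le C\|AT(x)\|+C\sqrt{\lambda/m}\,\|x\|.\tag{9}$$

*Proof.* Rescale so that $\lambda=m$. An orthogonal change of the variable $x$ preserves the hypotheses and makes the $T_s$ mutually orthogonal. Put $\mu=18(p+2)\log m$, so that $\mu\le\sqrt m$. Define

$$S_s=T_s/\tau_s,\qquad x'_s=\tau_sx_s,\qquad\text{where }\tau_s=\max(1,\|T_s\|/\sqrt\mu).$$

The $S_s$ satisfy the same hypotheses, and their Gram matrix $K$ is diagonal with $K\preceq\mu I$. Moreover,

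$$T(x)=S(x'),\qquad\|x'\|^2\le\|x\|^2+\|T(x)\|^2/\mu.\tag{10}$$

For a standard Gaussian vector $g$, let $Y_{st}=g^TS_sS_t^Tg$. Then $Y\succeq0$ and $\mathbb EY=K$. The inequality $\mathbb E(g^TMg)^2\le(\operatorname{tr}M)^2+2\|M\|^2$ gives, for every $u$,

$$\mathbb E\|Yu\|^2\le\|Ku\|^2+2\sum_t\|S(u)S_t^T\|^2\le\|Ku\|^2+2m\,u^TKu .$$

Hence $\mathbb E(K-Y)^2\preceq2mK$.

Let $Y_1,\dots,Y_m$ be the copies of $Y$ formed from the rows of $\sqrt mA$. Let $K'$ be $K$ with one diagonal entry raised to $\mu$. Apply matrix Bernstein to $K-Y_i$, with $\Sigma=2m^2K'$ and $t=m\mu/2$. Except with probability $4(1+m^{p+1})e^{-\mu/18}\le8/m$, we have for all $x'$

$$\|S(x')\|^2\le\|AS(x')\|^2+\tfrac\mu2\|x'\|^2.$$

With (10), this gives $\|T(x)\|^2\le2\|AT(x)\|^2+\mu\|x\|^2$, which proves (8). It also gives

$$\|x'\|^2\le2\|x\|^2+2\|AT(x)\|^2.\tag{11}$$

For (9), consider the star-shaped set $\mathcal S=\{S(u)f:\|u\|\le1,\ \|f\|\le1\}$. Its width is $\mathbb E\|X\|_{op}$, where $X$ has rows $g^TS_s$. We have

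$$\mathbb EX^TX\preceq mI,\qquad\mathbb EXX^T=K\preceq\mu I,\qquad\mathbb E\|X\|^2\le m^{p+1}.$$

Lemma 2, with $q=\lceil\log m\rceil$ and $\omega\ge\frac12\log m$, yields $w(\mathcal S)\le C\sqrt m$. By (7) and homogeneity, $\|S(x')\|_{op}\le2\|AS(x')\|+C\|x'\|$ for all $x'$. Now use (11). $\square$

### 4.3. Measurements in All Modes

We next bound $\mathcal O$ from below on ellipsoids.

**Lemma 4.** *Let $0\le j\le p$, and let $T_s\in(\mathbb R^N)^{\otimes j}$ satisfy $\sum_s\|T_s\|^2\le m^j$. With probability at least $1-C/m$, for all $x$,*

$$\|T(x)\|_\vee\le C\|\mathcal OT(x)\|+C\|x\|,\qquad\|T(x)\|\le C\|\mathcal OT(x)\|+C(\log m)^{j/2}\|x\|.$$

*Proof.* We induct on $j$. For $j=0$ the tensors are scalars, and the claim is Cauchy–Schwarz.

For $j\ge1$, view each tensor as a matrix whose rows are indexed by mode $j$. Let $\mathcal O'$ be the operator $\mathcal O$ for the first $j-1$ modes, and let $\mathcal B=\begin{bmatrix}I\\\mathcal O'\end{bmatrix}$. Then

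$$\|\mathcal OT\|^2=\|T\mathcal O'^T\|^2+\|A_jT\mathcal B^T\|^2.\tag{12}$$

Put

$$M=\frac1m\sum_sT_s^TT_s,\qquad\tilde M=\mathcal BM\mathcal B^T,\qquad\ell=(\log m)^{(j-1)/2}.$$

We have $\operatorname{tr}M\le m^{j-1}$ and $\mathbb E\operatorname{tr}\tilde M=2^{j-1}\operatorname{tr}M$. So with probability at least $1-C/m$, the induction hypothesis holds for the columns of $M^{1/2}$, and $\operatorname{tr}\tilde M\le m^j$. Fix $A_1,\dots,A_{j-1}$ with these properties.

Let $(U,\theta)$ be either $(w,1)$, where $w$ is any unit product tensor of order $j-1$, or $(I,\ell)$. In both cases the induction hypothesis says that

$$\|U^TM^{1/2}u\|\le C\,\big\|(\mathcal O'M^{1/2}u,\ \theta u)\big\|\qquad\text{for all }u.$$

Thus the linear map sending $(\mathcal O'M^{1/2}u,\theta u)$ to $U^TM^{1/2}u$ has norm at most $C$. Extend it by zero on the orthogonal complement of its domain, and transpose. We obtain matrices $Y,Z$ of operator norm at most $C$ with

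$$M^{1/2}(U-\mathcal O'^TY)=\theta Z.$$

Define

$$D_\theta=(I+\tilde M/\theta^2)^{-1/2},\qquad\Psi=D_\theta^{-1}\begin{bmatrix}U\\-Y\end{bmatrix},\qquad\tilde T=T\mathcal B^TD_\theta .$$

Then $\Psi^T\Psi=U^TU+Y^TY+Z^TZ$, so $\|\Psi\|_{op}\le C$. For every $T$,

$$TU=T\mathcal O'^TY+\tilde T\Psi.\tag{13}$$

The family $(\tilde T_s)$ depends on $\theta$ but not on $U$ or $A_j$. It satisfies

$$\sum_s\tilde T_s^T\tilde T_s=mD_\theta\tilde MD_\theta\preceq m\theta^2I,\qquad\sum_s\|\tilde T_s\|^2\le m^{j+1}.$$

Apply Lemma 3 to this family with $A=A_j$ and $\lambda=m\theta^2$, once for each of the two values of $\theta$. By (12), both $\|T\mathcal O'^T\|$ and $\|A_j\tilde T\|$ are at most $\|\mathcal OT\|$.

Let $T=T(x)$. For $(U,\theta)=(w,1)$, equations (13) and (9) give $\|Tw\|\le C\|\mathcal OT\|+C\|x\|$. Taking the supremum over $w$ proves the first claim. For $(U,\theta)=(I,\ell)$, equations (13) and (8) prove the second. $\square$

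### 4.4. From Ellipsoids to Subspaces

To use Lemma 4 on a subspace, we show that a first batch of measurements confines its elements to a suitable ellipsoid.

**Lemma 5.** *Let $W\subset(\mathbb R^N)^{\otimes j}$ be a subspace of dimension at most $d$, and let $m\ge Cd^{1/j}$. With probability at least $0.9$, there is a matrix $\Lambda$ such that $\|\Lambda\|^2\le Cd$ and $\Lambda\mathcal OT=T$ for all $T\in W$.*

*Proof.* Put $d_i=8^{-ij}d$. We run rounds $i=0,1,\dots$ while $d_i\ge1$. Round $i$ uses $m_i=\lfloor2^{-i-1}m\rfloor$ fresh rows of each $A_k$. In these rounds $2^i\le d^{1/j}\le m/2$, so $m_i\ge2^{-i-2}m$. Therefore

$$\rho_i:=d_i(2/m_i)^j\le8^j\,4^{-ij}\,d/m^j.$$

Let $A_{k,i}$ be $A_k$ with all rows outside round $i$ set to zero, and define $A_{J,i}$ accordingly. Put

$$G_i=\bigotimes_{k=1}^j\Big(I-\frac m{m_i}A_{k,i}^TA_{k,i}\Big),\qquad H_i\big((Z_J)_J\big)=\sum_{J\ne\emptyset}(-1)^{|J|+1}\Big(\frac m{m_i}\Big)^{|J|}A_{J,i}^TZ_J .$$

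Expanding the product shows that $I-G_i=H_i\mathcal O$.

Each factor $G$ of $G_i$ satisfies $\mathbb E\langle G,X\rangle^2\le(2/m_i)\|X\|^2$ for fixed $X$. The factors are independent, so their second moment operators tensorize. Thus for fixed tensors $S,T$,

$$\mathbb E\langle S,G_iT\rangle^2\le(2/m_i)^j\|S\|^2\|T\|^2.\tag{14}$$

Directly from the definition of $H_i$,

$$\mathbb E\|H_i^TS\|^2=\sum_{J\ne\emptyset}(m/m_i)^{|J|}\|S\|^2\le8^j2^{ij}\|S\|^2.\tag{15}$$

Before round $i$ we maintain a subspace $W_i$ and a matrix $\Lambda_i$, both determined by the earlier rounds, such that

$$\dim W_i\le d_i,\qquad T-\Lambda_i\mathcal OT\in W_i\quad\text{for all }T\in W.$$

Start with $W_0=W$ and $\Lambda_0=0$. Let $P_i$ be the orthogonal projection onto $W_i$. Replacing $\Lambda_i$ by $(I-P_i)\Lambda_i$ preserves these properties and does not increase its norm. So we may assume $P_i\Lambda_i=0$.

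Let $X$ be the restriction of $P_iG_i$ to $W_i$. Split its singular value decomposition at $1/2$ to get $X=X'+X''$, with $\|X'\|_{op}\le1/2$ and $\operatorname{rank}X''\le4\|X\|^2$. Let $R=(I-X')^{-1}$ on $W_i$, so that $\|R\|_{op}\le2$. Set

$$W_{i+1}=\operatorname{range}(RX''),\qquad\Lambda_{i+1}=\Lambda_i+RP_i(H_i+G_i\Lambda_i).$$

For $T\in W$, put $S=T-\Lambda_i\mathcal OT\in W_i$. Using $H_i\mathcal O=I-G_i$ and $P_i\Lambda_i=0$, we find

$$T-\Lambda_{i+1}\mathcal OT=S-RP_i(I-G_i)S=RX''S\in W_{i+1}.$$

We stop and declare failure if $\dim W_{i+1}>d_{i+1}$. Conditionally on the earlier rounds, (14) gives $\mathbb E\|X\|^2\le\rho_id_i$. So round $i$ fails with probability at most $4\cdot8^j\rho_i$. These probabilities sum to at most $0.05$ when $m\ge Cd^{1/j}$.

The two summands in $\Lambda_{i+1}$ have orthogonal ranges. By (14) and (15), again conditionally on the earlier rounds,

$$\mathbb E\|\Lambda_{i+1}\|^2\le(1+8\rho_i)\|\Lambda_i\|^2+8^{j+1}4^{-ij}d.$$

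If no round fails, we end with $d_i<1$, so $W_i=0$ and the final matrix $\Lambda$ satisfies $\Lambda\mathcal OT=T$ on $W$. Since $\sum_i\rho_i\le C$, the recursion gives $\mathbb E[\|\Lambda\|^2\mathbf 1_{\text{no failure}}]\le Cd$. Markov's inequality completes the proof. $\square$

*Proof of Proposition 2.* Split each $A_k$ into two halves and multiply them by $\sqrt2$. This gives independent operators $\mathcal O_1,\mathcal O_2$, built from blocks of $m/2$ rows, with $\|\mathcal O_iT\|\le2^{j/2}\|\mathcal OT\|$.

Apply Lemma 5 to $\mathcal O_1$, obtaining $\Lambda$ with $\|\Lambda\|^2\le C_1d$. Put $\alpha^2=(m/2)^j/(C_1d)$. Conditionally on $\mathcal O_1$, apply Lemma 4 to $\mathcal O_2$ and the columns of $\alpha\Lambda$. Every $T\in W$ equals $\alpha\Lambda x$ with $x=\mathcal O_1T/\alpha$, and

$$\|x\|\le C\sqrt{d/m^j}\,\|\mathcal OT\|.$$

Hence (4) holds with probability at least $0.9-C/m\ge1/2$.

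It remains to raise this probability. The tuples $(A_1,\dots,A_j)$ satisfying (4), with the constants just obtained, form a closed set. Let $\eta\le1$. By isoperimetry, with probability at least $1-e^{-m\eta^2/2}$ this set contains a tuple $(A_k+\Delta_k)_k$ with all $\|\Delta_k\|\le\eta$. Let $\mathcal O_*$ be the operator of that tuple.

Expand each component of $\mathcal O_*T$ in the $A_k$ and $\Delta_k$. A term containing some $A_k$ has norm at most $\|\mathcal OT\|$, and a term containing none has norm at most $\eta\|T\|$. So for $T\in W$,

$$\|\mathcal O_*T\|\le C\|\mathcal OT\|+C\eta\|T\|\le C\|\mathcal OT\|+C\eta\sqrt{\kappa_m}\,\|\mathcal O_*T\|.$$

Choose $\eta=c/\sqrt{\kappa_m}$ with $c$ small enough to absorb the last term. Then $\|\mathcal O_*T\|\le C\|\mathcal OT\|$ on $W$, and (4) passes from $\mathcal O_*$ to $\mathcal O$. $\square$

## 5. CONCLUSION

A nonlinearly $d$-sparse signal can be recovered stably from far fewer than $d$ ordinary Gaussian measurements. For every subspace and every $j\le p$, one convex program attains error $O(\varepsilon^{1/j})$ from $O(d^{1/j})$ measurements. Proposition 1 shows that this tradeoff is optimal for linear measurements of the signal.

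The guarantee is for each fixed signal and for noiseless measurements, as in [1]. We have not optimized the dependence of the constants on $p$ or run experiments. The program has polynomial size for fixed $p$, but it works explicitly in feature space and costs much more than least squares. Whether an efficient method using only kernel evaluations attains the same rates remains open.
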